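# Optimal Exponential Convergence of Self-Directed Online Learning Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-directed Online Learning Optimization (SOLO) minimizes an expensive objective by repeatedly training a neural network and sampling near its minimizer. Deng et al. bounded the squared optimality gap after $n$ evaluations by $4C\epsilon+\tilde O(C\sqrt{d^2D/n})$. Here $\epsilon$ is the training error, $d$ and $D$ are the width and depth, and $C$ compares worst-case with mean-square error. Their proof treats the adaptively generated samples as independent. We replace the $n^{-1/2}$ term by one decaying as $\exp(-\Omega(n/(Cd^2D)))$, for arbitrary adaptive sampling and under a weaker comparison hypothesis. A lower bound shows that this exponent has the right order in all four parameters. For independent or smoothed samples the term vanishes after $\tilde O(Cd^2D^2)$ evaluations. This threshold is optimal up to logarithms, and no such threshold exists for general adaptive sampling. For Lipschitz objectives we also remove the comparison hypothesis and separate self-directed sampling from offline training.

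## Main

When every evaluation of a design requires a simulation, the cost of optimization is measured by the number of evaluations. SOLO, introduced by Deng et al. [1], reduces this number by minimizing a Deep Neural Network (DNN) in place of the objective $F$ and drawing the next batch around the predicted optimum $\hat\rho$. Writing $\Delta=F(\hat\rho)-F^*$ for the gap to the global minimum, their theorem states that with high probability

$$\Delta^2\le 4C\epsilon+\tilde O\big(C\sqrt{d^2D/n}\big).\tag{1}$$

It assumes bounded weights and objective, independent batches, and that every network's squared uniform error is at most $C$ times its mean-square error. Independence generally fails, since each batch is centred at a point computed from the earlier ones.

We know of no later improvement specific to SOLO, but general learning theory offers sharper tools. Martingale bounds for least squares [2] handle adaptive data. For smoothed data, whose conditional densities are bounded [3], Block, Rakhlin and Shetty [4] proved a sharp comparison of empirical and population norms (see also ref. [5]). Applied to the squared loss, such tools reduce the last term of Eq. (1) to order $1/n$.

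A second line of work obtains purely multiplicative comparisons from independent samples. It includes Mendelson's small-ball method [6] and the nonlinear least-squares bounds of Eigel et al. [7] and Adcock et al. [8], whose variation constant plays the role of $C$. Ref. [4] has a small-ball variant for smoothed data. The closest analogue of our rates is in compressed sensing with generative models, where independent Gaussian measurements give exponentially small or zero additive error [9] and lower bounds are known [10]. These results do not cover unrestricted adaptive sampling. That case matters for SOLO, whose mutation and crossover steps have singular distributions that depend on the history.

Here we determine the worst-case rate under a weakened form of the comparison hypothesis, both with and without independence. We then give a guarantee that needs neither assumption.

### Results

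**Formulation and overview.** Each sample may depend arbitrarily on the past. We call the trained network *$C$-visible* if its error, truncated at $\Delta/2$, has mean square at least $\Delta^2/(4C)$ under the average sampling distribution. This follows from the comparison hypothesis of ref. [1]. It concerns only the network that was trained, and it permits large errors in irrelevant regions. Precise statements and proofs are in the Supplementary Information.

**Exponential convergence.** For every fixed $\eta\in(0,1)$, Theorem 1 gives, with high probability and at all times simultaneously,

$$\Delta^2\le\max\left\{\frac{4C\epsilon}{1-\eta},\ \mathrm{poly}(C,d,D)\,\exp\left(-\Omega\Big(\frac{n}{Cd^2D}\Big)\right)\right\}.\tag{2}$$

As in Eq. (1), bounds on the weights and objective are suppressed. The coefficient 4 cannot be lowered.

**Exact convergence.** If the samples are independent or smoothed, the second entry in Eq. (2) can be deleted after $\tilde O(Cd^2D^2)$ evaluations (Theorem 2). In particular, under the assumptions of ref. [1], a network that fits this many samples exactly returns an exact global minimizer. The table compares the guarantees when $\epsilon=0$.

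| Bound | Sampling | Evaluations for gap $\varepsilon$ |
|---|---|---|
| Ref. [1] | independent | $\tilde O(C^2d^2D/\varepsilon^4)$ |
| Standard $1/n$ rate | adaptive | $\tilde O(Cd^2D/\varepsilon^2)$ |
| Theorem 1 | adaptive | $O(Cd^2D\log(CdD/\varepsilon))$ |
| Theorem 2 | independent or smoothed | $\tilde O(Cd^2D^2)$, even for $\varepsilon=0$ |

**Optimality.** For every $n$, Theorem 3 constructs a SOLO run with zero training error and gap at least $\exp(-O(n/(Cd^2D)))/\mathrm{poly}(d,D)$. For independent samples the same lower bound holds against every method of processing the data, until $n$ reaches order $Cd^2D^2$. Up to that threshold, independent and adaptive sampling therefore have worst-case exponents of the same order. Beyond it, up to logarithms, the gap is zero for independent sampling but can stay positive for adaptive sampling.

**Convergence without the comparison hypothesis.** Theorem 4 treats Lipschitz objectives and networks that fit their data, using one fixed multiscale perturbation law. If $F$ grows at least like $\|\rho-\rho^*\|^\gamma$ away from its minimizer in dimension $N$, then $\tilde O(\varepsilon^{-N(1-1/\gamma)})$ evaluations suffice. For a sharp minimum ($\gamma=1$) the count is $\log^{2+o(1)}(1/\varepsilon)$. Offline training on uniform samples needs order $\varepsilon^{-N}$ for the same guarantee.

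### Discussion

The $n^{-1/2}$ term in Eq. (1) comes from measuring fluctuations on the scale of the whole objective. With exact evaluations, the relevant scale is the current gap, and each further bit of accuracy costs order $Cd^2D$ samples.

Theorems 1 and 2 remain conditional on $C$, which may be large. The lower bounds satisfy the comparison hypothesis on a subclass of networks fixed in advance. They prove that our theorems are sharp, but leave open whether assuming it for every network allows better bounds. Theorem 4 has constants exponential in $N$ and does not outperform dedicated partition methods [11]. Its contribution is to cover the minimizer of an arbitrary fitted network. As in ref. [1], we do not count the cost of training or minimizing the network.

## Methods

**Upper bounds.** Theorem 1 applies a standard exponential supermartingale to truncated errors at all resolutions at once. Theorem 2 uses a high-probability counterpart, for level sets, of the comparison in ref. [4]. We prove it directly by double sampling [12].

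**Lower bounds.** We combine Littlestone's bisection adversary [13], storage of order $d^2D$ numbers in a network (compare ref. [14]), bit extraction [15] and Massey's secret sharing from codes [16]. Matching Theorem 1 requires the storage to cost only a polynomial factor in the product of spectral norms. We achieve this with layers close to coordinate projections.

**Multiscale perturbation.** Random step scales come from blind search [17]. The covering arguments for Theorem 4 follow those of Lipschitz optimization [11, 18].

# Supplementary Information

## 1 Theory on convergence

### 1.1 Formulation and theorems

Let $K\subset[0,1]^N$ be compact, let $F:K\to\mathbb R$ be Borel, and put $F^*=\inf_KF$. Let $\mathcal H$ consist of the networks

$$f(\rho)=W_D\,\sigma(W_{D-1}\cdots\sigma(W_1\rho)),\qquad \sigma(u)=\max\{u,0\},$$

of a fixed architecture. All widths, including $N$, are at most $d$, so there are $p\le d^2D$ weights.

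**Assumption 1.** The matrices defining $\mathcal H$ satisfy $\|W_k\|_2\le B_W$, and $\|F\|_\infty\le B_F$.

In round $t$, SOLO evaluates $m$ random perturbations $\hat\rho^{(t-1)}+\xi$ of the base design $\hat\rho^{(t-1)}$. It then trains $f_t$ on all the data and takes any minimizer $\hat\rho^{(t)}$ of $f_t$. After $T$ rounds, $n=mT$.

More generally, let $\rho^{(1)},\rho^{(2)},\dots\in K$ be adapted to a filtration, and let $P_i$ be the conditional law of $\rho^{(i)}$ given the past. Put $\bar P_n=\frac1n\sum_{i\le n}P_i$, let $\hat P_n$ be the empirical measure, and define

$$R_n(g)=\int g^2\,d\bar P_n,\qquad \hat R_n(g)=\int g^2\,d\hat P_n.$$

For a network $f$ with a chosen minimizer $\hat\rho$, write $\epsilon=\hat R_n(F-f)$ and $\Delta=F(\hat\rho)-F^*$. Ref. [1] assumes independent samples and, for every $f\in\mathcal H$, the relation

$$\|F-f\|_\infty^2\le C\,R_n(F-f).\tag{S1}$$

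It is written there as an equality, but only this direction is used.

**Definition 1.** The network $f$ is *$C$-visible* at time $n$ if

$$\Delta^2\le4C\,R_n\big(\min\{|F-f|,\Delta/2\}\big).$$

Eq. (S1) implies visibility. Indeed, let $r=\|F-f\|_\infty$, which we may assume positive. For all $\rho$ we have $F(\hat\rho)\le f(\rho)+r\le F(\rho)+2r$, so $\Delta\le2r$. Hence $\min\{|F-f|,\Delta/2\}\ge|F-f|\,\Delta/(2r)$, and we square and integrate.

**Theorem 1 (arbitrary adaptive sampling).** *Let Assumption 1 hold, fix $\eta,\delta\in(0,1)$, and put $\Lambda=\max\{B_F,\,2dD\sqrt NB_W^D\}$. With probability at least $1-\delta$, for all $n\ge1$, all $C\ge1$ and all $f\in\mathcal H$ that are $C$-visible at time $n$,*

$$\Delta\le\max\left\{2\sqrt{\frac{C\epsilon}{1-\eta}},\ \ \frac{24\Lambda\sqrt C}{\eta}\exp\left(-\frac{\eta^2n/(36C)-\ln(1/\delta)}{p+2}\right)\right\}.$$

To recover Eq. (1), take $\eta^2=36C[(p+2)\ln(2ndDN)+\ln(1/\delta)]/n$ and use $\Delta\le2B_F$, which also covers $\eta\ge1$. This gives $\Delta^2\le4C\epsilon+\tilde O(B^2\sqrt{Cp/n})$ with $B=\max\{B_F,B_W^D\}$.

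The coefficient 4 is sharp. Take $F=\rho_1-\rho_2$ on $[0,1]^2$ and $f=-\zeta F$ with $\zeta>0$ small. Sample $(1,0)$ with probability $1/C$ and the origin otherwise. Then Eq. (S1) holds, $\Delta=2$, and $C\epsilon\to(1+\zeta)^2$.

Next, let $V$ be the pseudodimension of $\{f+c:f\in\mathcal H,\ c\in\mathbb R\}$, that is, the VC dimension of its subgraphs. ReLU networks with $W$ parameters and $D$ layers have pseudodimension $O(WD\log W)$ [15], so $V=O(pD\log2p)$.

**Theorem 2 (no statistical term).** *Fix $n$ and $\eta,\delta\in(0,1)$. Suppose that $\bar P_n\le\kappa\mu$ almost surely, for a constant $\kappa$ and a non-random probability measure $\mu$. Put*

$$k=\lceil4V\ln(6\kappa n^2)+\ln(2/\delta)\rceil.$$

*With probability at least $1-\delta$, every $f\in\mathcal H$ that is $C$-visible with $n\ge4Ck/\eta^2$ satisfies $\Delta^2\le4C\epsilon/(1-\eta)$.*

The domination hypothesis holds in the following cases:

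- For independent samples, take $\kappa=1$ and $\mu=\bar P_n$.
- For any sampling rule on a finite design space, take $\kappa=|K|$.
- For noise with independent coordinates of density at most $a\ge1$, followed by clipping to the cube, take $\kappa=(3a)^N$. Each factor of $\mu$ is the average of Lebesgue measure and the two endpoint masses.

**Theorem 3 (lower bounds).** *There is an absolute constant $c$ with the following property. Let $K=[0,1]^5$, let all hidden layers have width $d\ge30$, and let $D\ge30$, $C\ge180$ and $n\ge1$. Put*

$$\Delta_n=B_W^D\,(dD)^{-c}\exp\left(-\frac{cn}{Cd^2D}\right).$$

*(a) There are a finite class $\mathcal H'\subset\mathcal H$, a linear $F\in\mathcal H'$, and a SOLO run with $m=1$ and i.i.d. noise, for which the following hold surely. Eq. (S1) holds for all $f\in\mathcal H'$ at all times up to $n$. Every trained network lies in $\mathcal H'$ and has zero training error. Every minimizer of $f_n$ has gap at least $\Delta_n$.*

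*(b) If $n\le Cd^2D^2/c$, there are a finite class $\mathcal H'\subset\mathcal H$ and a law $P$ under which Eq. (S1) holds for all $F,f\in\mathcal H'$, with the following property. Every randomized rule that maps $n$ labelled i.i.d. samples from $P$ to a design has, for some $F\in\mathcal H'$, gap at least $\Delta_n$ with probability at least $1/4$.*

For the last theorem, let $K=[0,1]^N$ with the maximum norm. Networks in $\mathcal H$ are then $\sqrt NB_W^D$-Lipschitz. Fix probabilities $\pi_0\ge\pi_1\ge\dots>0$ summing to one. For each sample, independently draw $J$ with law $\pi$ and $U$ uniformly from $[-1,1]^N$. Use the noise $\xi=2^{-J}U$ and clip the sample to $K$.

**Theorem 4 (no comparison hypothesis).** *Fix an integer $l\ge1$ and $\delta\in(0,1)$. Suppose that $F$ and all $f_t$ are $L$-Lipschitz and that each $f_t$ matches its training labels to within $L2^{-l-2}$. Let $\omega_k$ be the diameter of $E_k=\{F\le F^*+L2^{-k}\}$, and put $Q_k=(4+2^{k+6}\omega_k)^N$. With probability at least $1-\delta$, we have $F(\hat\rho^{(T)})-F^*\le L2^{-l}$ for all $T$ with*

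$$mT\ge\sum_{k=0}^{l-1}\left(m+\frac{Q_k}{\pi_{k+4}}\ln\frac{lQ_k}{\delta}\right).$$

If $F-F^*\ge\lambda\|\rho-\rho^*\|^\gamma$ with $\lambda>0$ and $\gamma\ge1$, then $Q_k=O(2^{kN(1-1/\gamma)})$. Choosing $\pi_j\propto1/((j+2)\ln^2(j+2))$ gives the rates in the main text.

These rates are optimal up to logarithms among guarantees that cover every $L$-Lipschitz fit. Take $F=\|\rho-\rho^*\|^\gamma$ and $L\ge2\gamma$, and let $x$ have gap in $(\varepsilon,2\varepsilon]$. If no sample lies within $4\varepsilon/L$ of $x$, then $\min\{F,L\|\cdot-x\|\}$ fits the data and is minimized at $x$. Such points $x$ fill a volume of order $\varepsilon^{N/\gamma}$, so any sampling rule needs $\Omega(\varepsilon^{-N(1-1/\gamma)})$ samples. Uniform sampling needs $\Omega(\varepsilon^{-N})$ samples to come that close to even one given $x$.

### 1.2 Preliminaries

**Lemma 1.** *Fix a bounded Borel function $\psi$, $\theta\in(0,1)$ and $u>0$. With probability at least $1-e^{-u}$, for all $n$,*

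$$(1-\theta)R_n(\psi)\le\hat R_n(\psi)+\frac{\|\psi\|_\infty^2\,u}{2\theta n}.$$

*Proof.* Normalize so that $\|\psi\|_\infty=1$. For $z\in[0,1]$,

$$e^{-2\theta z}\le1-2\theta z+2\theta^2z^2\le1-2\theta(1-\theta)z.$$

Hence $\exp\big(2\theta n[(1-\theta)R_n(\psi)-\hat R_n(\psi)]\big)$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it ever exceeds $e^u$ with probability at most $e^{-u}$. ∎

**Lemma 2.** *For $j\ge1$, the class $\Psi=\{\min\{|F-f|,s\}:f\in\mathcal H,\ 0\le s\le B_F\}$ has a uniform $\Lambda2^{-j}$-net $\Psi_j$ of size at most $2^{j(p+1)}$.*

*Proof.* Split $[-B_W,B_W]^p\times[0,B_F]$ into $2^{j(p+1)}$ congruent boxes by cutting each side into $2^j$ parts. Choose an admissible parameter in each box that has one. Within a box, $|s-s'|\le B_F2^{-j}$ and $\|W_k-W_k'\|_2\le2dB_W2^{-j}$. Replacing one matrix at a time gives

$$\|f-f'\|_\infty\le\sqrt NB_W^{D-1}\sum_k\|W_k-W_k'\|_2\le\Lambda2^{-j}.$$

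Finally, $|\min\{a,s\}-\min\{a',s'\}|\le\max\{|a-a'|,|s-s'|\}$. ∎

**Lemma 3.** *In the setting of Theorem 2, let $\mathcal S$ be a countable family of Borel sets with at most $(M+1)^{2V}$ traces on any $M$ points. Fix $\theta\in(0,1/2]$. With probability at least $1-\delta$, all $S\in\mathcal S$ satisfy*

$$(1-\theta)\bar P_n(S)\le\hat P_n(S)+\frac{k}{\theta n}.$$

*Proof.* We may assume $k\le n$. Let $M=\lceil e\kappa nk\rceil$, so that $M+k+1\le6\kappa n^2$. Let $\mathcal A$ be the family of symmetric differences of members of $\mathcal S$. For $y\in K^M$, let $\mathcal B_y\subset K^k$ be the union of $A^k$ over all $A\in\mathcal A$ containing no coordinate of $y$.

Draw $M+k$ independent points from $\mu$. Every set of $k$ indices is equally likely to be a trace of $\mathcal A$, and there are at most $(6\kappa n^2)^{4V}$ traces. Therefore

$$\int\mu^k(\mathcal B_y)\,d\mu^M(y)\le\frac{(6\kappa n^2)^{4V}}{\binom{M+k}{k}}\le\frac{(6\kappa n^2)^{4V}}{(e\kappa n)^k}\le\frac{\delta}{2(\kappa n)^k}.$$

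Fix a non-random $y$ for which $\mu^k(\mathcal B_y)$ obeys this bound. Every $A\in\mathcal A$ that avoids $y$ has $\mu(A)^k\le(\kappa n)^{-k}$, and so $n\bar P_n(A)\le1$.

For measurable $\varphi\ge0$ we have

$$\mathbb E\sum_{i_1<\dots<i_k\le n}\varphi(\rho^{(i_1)},\dots,\rho^{(i_k)})\le(\kappa n)^k\int\varphi\,d\mu^k.$$

To see this, condition on the past of $i_k$, sum over $i_k$ using $\sum_iP_i\le\kappa n\mu$, and induct on $k$. Now take $\varphi=1_{\mathcal B_y}$. With probability at least $1-\delta/2$, every $A$ that avoids $y$ contains at most $k-1$ samples.

Choose one representative $S'\in\mathcal S$ for each trace on $y$. Apply Lemma 1 to their indicators with $u=k$. The total failure probability is at most $(6\kappa n^2)^{2V}e^{-k}\le\delta/2$. If $S'$ represents $S$, then $S\triangle S'$ avoids $y$, so

$$(1-\theta)n\bar P_n(S)\le1+n\hat P_n(S')+\frac k{2\theta}\le n\hat P_n(S)+k+\frac k{2\theta}.$$

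Since $\theta\le1/2$, the claim follows. ∎

### 1.3 Proof

**Proof sketch.** An error truncated at $s=\Delta/2$ has a sampling fluctuation proportional to $s^2$, which can be absorbed into its mean square of at least $s^2/C$. Uniformity over networks costs about $p\log(\Lambda\sqrt C/s)$ in Theorem 1, and a quantity independent of $s$ in Theorem 2. For Theorem 3, a network stores order $d^2D$ real numbers, and each informative sample uses up only a constant number of their bits. For Theorem 4, covering one sublevel set confines all later base designs to the next.

**Proof of Theorem 1.** Put $\theta=\eta/6$ and $u_j=j(p+2)\ln2+\ln(1/\delta)$. Apply Lemma 1 with $u=u_j$ to every member of every $\Psi_j$. The total failure probability is at most $\sum_{j\ge1}2^{j(p+1)}e^{-u_j}=\delta$. We work on the complementary event.

Let $f$ be $C$-visible with $\Delta>0$. Set

$$s=\frac\Delta2,\qquad a=\frac s{\sqrt C},\qquad x=\frac{\theta^2n/C-\ln(1/\delta)}{p+2},\qquad j=\Big\lfloor\frac x{\ln2}\Big\rfloor.$$

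If $\Lambda2^{-j}\ge\theta a$, then

$$\Delta=2\sqrt Ca\le\frac{2\sqrt C\Lambda2^{-j}}{\theta}\le\frac{24\sqrt C\Lambda e^{-x}}{\eta},$$

which is the second bound. This case includes $j\le0$, because $s\le B_F\le\Lambda$.

Otherwise $j\ge1$ and $u_j\le\theta^2n/C$. The function $\psi=\min\{|F-f|,s\}$ satisfies $R_n(\psi)\ge a^2$ and $\hat R_n(\psi)\le\epsilon$. Choose $\psi'\in\Psi_j$ within $\theta a$ of $\psi$, so that $\|\psi'\|_\infty\le(1+\theta)s$. Lemma 1 for $\psi'$ and the triangle inequality give

$$(1-\theta)^3a^2\le(\sqrt\epsilon+\theta a)^2+\frac{(1+\theta)^2Ca^2u_j}{2\theta n}\le(\sqrt\epsilon+\theta a)^2+\theta a^2.$$

Thus $\sqrt\epsilon\ge(\sqrt{1-4\theta}-\theta)a>0$. Squaring gives $\epsilon\ge(1-6\theta)a^2=(1-\eta)\Delta^2/(4C)$. ∎

**Proof of Theorem 2.** Consider the sets

$$\{|F-f|>u\}=\{f-u>F\}\cup\{-f-u>-F\}.$$

Since $\mathcal H=-\mathcal H$, Sauer's lemma bounds the number of their traces on $M$ points by $(M+1)^{2V}$. Apply Lemma 3 with $\theta=\eta/2$, rational $u\ge0$, and $f$ in a countable uniformly dense subset of $\mathcal H$. Monotone convergence extends the conclusion to all $u\ge0$. Integrating against $2u\,du$ over $[0,s]$ gives

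$$(1-\theta)R_n(\min\{|F-f|,s\})\le\hat R_n(F-f)+\frac{s^2k}{\theta n}.$$

By continuity this holds for all $f\in\mathcal H$ and $s\ge0$. Take $s=\Delta/2$. Visibility and $n\ge Ck/\theta^2$ give $(1-2\theta)s^2/C\le\epsilon$, as required. ∎

For Theorem 3 we need an auxiliary construction. Write $\rho=(x,y,v,z,b)$, where $b$ will serve as a bias. Put

$$w=\lfloor d/4\rfloor,\qquad H=\lfloor D/3\rfloor,\qquad q=wH,\qquad A=wq\ge d^2D/100.$$

Call the $A$ pairs $(x,y)=(a/w,\ell/q)$, with $1\le a\le w$ and $1\le\ell\le q$, *addresses*. Let $[i,v]$ denote the design with the $i$-th address, third coordinate $v$, $z=0$ and $b=1$.

**Lemma 4.** *Let $\alpha=B_W^D(dD)^{-c_1}$ for a sufficiently large absolute constant $c_1$. In each case below there is a function $h:K\to[0,r]$, independent of $z$ and zero when $b=0$, such that*

$$\alpha[\lambda z+\lambda'\sigma(z-rb)+h]\in\mathcal H\qquad\text{whenever }|\lambda|,|\lambda'|\le2.$$

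*(i) Given $r\in(0,1]$ and $\phi\in[0,1]^A$, the value $h([i,v])$ is $\min\{v-\phi_i,\ \phi_i+\frac12-v\}$ clipped to $[0,r]$.*

*(ii) Given $1\le J\le H$ and $\beta\in\{0,1\}^{A\times J}$, with $r=42^{-J-2}$, we have $h([i,j/J])=r\beta_{ij}$ for $1\le j\le J$ and $h([i,0])=0$.*

*Proof.* Define the cost of a network as $\prod_k\max\{1,\|W_k\|_2\}$. By positive homogeneity, it suffices to compute the bracket with width at most $d$, at most $D$ matrices, and cost at most $(dD)^{c_1}$. Identity layers at the input supply any missing depth.

*Step 1: a table.* Given values $\phi_{a\ell}\in[0,1]$, put $\phi_{a0}=0$. Choose

$$u_\ell=\sum_{a=1}^wc_{a\ell}\,\sigma(wx-(a-1)b)$$

so that $u_\ell=\phi_{a\ell}-\phi_{a,\ell-1}$ at $x=a/w$, $b=1$. The coefficients are second differences of numbers in $[-1,1]$, so $|c_{a\ell}|\le4$. Consider

$$\sum_{\ell=1}^q\Big[\sigma\big(2qy-(2\ell-1)b+u_\ell\big)-\sigma\big(2qy-(2\ell-1)b\big)\Big].$$

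At the address $(a/w,\ell'/q)$ with $b=1$, the $\ell$-th term is $u_\ell$ for $\ell\le\ell'$ and zero otherwise. So the sum is $\phi_{a\ell'}$, and its partial sums are nonnegative and pass unchanged through $\sigma$.

The first hidden layer holds $y,v,z,b$ and the $w$ features $\sigma(wx-(a-1)b)$. Each of the next $H$ layers copies these, computes $2w$ new units of the sum, and adds the previous layer's units, with their signs, to an accumulator. The width is $3w+5\le d$.

Store the new units multiplied by $\tau=1/(2qdH)$ and the accumulator multiplied by $\tau^2$. Each of the $H$ matrices is then a coordinate projection plus $\tau$ times a matrix with entries of modulus at most $2q$. Its norm is at most $1+1/H$, so together they cost at most $e$. A linear readout with coefficients at most $\tau^{-2}$ in modulus gives a function $\Phi$ equal to the prescribed value at every address when $b=1$.

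*Step 2: case (i).* One more layer computes $\sigma(\pm(v-\Phi-b/4))$ and copies $z,b$. It provides $G=b/4-|v-\Phi-b/4|$, which is the required minimum at $[i,v]$.

*Step 3: case (ii).* The map $t\mapsto3\sigma(t)-6\sigma(t-\frac12)$ sends each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. Define

$$\Phi_1=\sigma(\Phi),\qquad\Phi_{j+1}=3\sigma(\Phi_j)-6\sigma(\Phi_j-b/2).$$

By taking successive preimages, choose the table value at address $i$ so that, for each $j\le J$, $\Phi_j$ lies in the first interval if $\beta_{ij}=0$ and in the second if $\beta_{ij}=1$. With $v_j=Jv-jb$, put

$$G_0=\sum_{j=1}^J\sigma\big(3\Phi_j-b-2|v_j|\big).$$

At $[i,j/J]$ only the $j$-th term can be nonzero. It is zero if $\beta_{ij}=0$ and at least 1 otherwise. At $[i,0]$ all terms vanish.

Starting from $(\Phi_1,Jv,b)$, we compute $G_0$ with $J+2$ matrices. The $j$-th layer holds seven units: $\sigma(\Phi_j)$, $\sigma(\Phi_j-b/2)$, $\sigma(\pm v_j)$, $b$, the previous term and an accumulator. All entries have modulus at most 6, so each norm is at most 42. Dividing each of these matrices by 42 computes $G=rG_0$ at cost 1. Unscaled copies of $z$ and $b$ are carried in a separate identity block.

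*Step 4: output.* In both cases set $h=\sigma(G)-\sigma(G-rb)$. One layer computes these two units, $z$ and $\sigma(z-rb)$, and the output layer combines them. We have used at most $2H+6\le D$ matrices. Apart from the blocks already bounded there are four matrices, each with entries polynomial in $dD$. The total cost is therefore polynomial in $dD$. ∎

**Proof of Theorem 3(a).** Put $n_0=\lceil8n/C\rceil\le n$, $J=\lceil n_0/A\rceil$ and $r=2^{-J-2}$. Let $\mathcal H'$ consist of $F=\alpha z$ and the networks

$$f_\phi=\alpha[2\sigma(z-rb)-z+h_\phi]$$

from Lemma 4(i), where each $\phi_i$ is an odd multiple of $r$ in $[0,\frac12]$. Since $F-f_\phi=\alpha[2\min\{z,rb\}-h_\phi]$, we have $\|F-f_\phi\|_\infty\le2\alpha r$.

Also $f_\phi=\alpha[|z-rb|-rb+h_\phi]$, and $h_\phi([i,0])=0$. Every minimizer of $f_\phi$ therefore has $b=1$ and $z=r$. Its gap is

$$\alpha r\ge\tfrac18\,\alpha\,2^{-8n/(CA)}\ge\Delta_n.$$

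We now describe the run. The noise adds $0$ or $\frac12$ to $v$ with equal probability. Before round $n$ the trained network is $F$ itself, so any point with $z=0$ is an admissible base design.

Keep an interval for each address, initially $[0,\frac12]$. In the first $n_0$ rounds, visit the addresses cyclically and use the base design $[i,v]$, where $v$ is the midpoint of the current interval. Keep the upper half if the noise is zero and the lower half otherwise. In later rounds use the origin, so that all members of $\mathcal H'$ vanish at the sample.

Each interval is halved at most $J$ times, so every midpoint used is an even multiple of $r$. For every admissible $\phi$, the values of $h_\phi$ at $[i,v]$ and $[i,v+\frac12]$ are thus $(r,0)$ if $\phi_i<v$ and $(0,r)$ if $\phi_i>v$. Hence, for $t\le n$,

$$R_t(F-f_\phi)=\frac{\min\{t,n_0\}}{2t}\,\alpha^2r^2\ge\frac{4\alpha^2r^2}{C},$$

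which proves Eq. (S1).

Finally, choose each $\phi_i$ to be an odd multiple of $r$ in its final interval. By the halving rule, $h_\phi$ vanishes at every sample. So $f_n=f_\phi$ has zero training error. ∎

**Proof of Theorem 3(b).** Put $J=\lceil7200n/(CA)\rceil$, $M=AJ\ge490$ and $r=42^{-J-2}$. For large $c$, the hypothesis on $n$ gives $J\le H$.

A uniformly random subspace of $\mathbb F_2^{M+1}$ of dimension $\lfloor(M+1)/2\rfloor$ contains a given nonzero word with probability at most $2^{-M/2}$. The same is true of its dual. At most $2^{0.47(M+1)}$ words have weight at most $(M+1)/10$. By a union bound, there is a linear code whose distance and dual distance both exceed $(M+1)/10$.

Write its words as $\beta=(\beta_0,(\beta_{ij}))$, and let $\mathcal H'$ consist of

$$F_\beta=\alpha[(-1)^{\beta_0}rz+h_\beta],$$

with $h_\beta$ from Lemma 4(ii). Let $P$ spread mass $180/C$ uniformly over the $M$ points $[i,j/J]$ and put the rest on $[1,0]$.

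Distinct codewords differ at no fewer than $M/20$ of these points. The corresponding functions have mean-square distance at least $9\alpha^2r^2/C$ and uniform distance at most $3\alpha r$. This proves Eq. (S1).

Draw $\beta$ uniformly from the code. The expected number of samples among the $M$ points is $180n/C\le M/40$. With probability at least $1/2$, at most $M/20$ of these points are seen. Condition on such sample locations.

By the dual distance, any $\lfloor M/20\rfloor+1$ coordinates of $\beta$ are independent and uniform. The output $\hat\rho$ is therefore independent of the uniform bit $\beta_0$. If its fourth coordinate is $\hat z$, its gap is at least $\alpha r\hat z$ when $\beta_0=0$ and at least $\alpha r(1-\hat z)$ when $\beta_0=1$.

Thus, with overall probability at least $1/4$, the gap is at least

$$\tfrac12\alpha r\ge\tfrac12\,\alpha\,42^{-3-7200n/(CA)}\ge\Delta_n.$$

Some fixed $\beta$ attains this probability. ∎

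**Proof of Theorem 4.** Divide $K$ into closed grid cubes of side $h_k=2^{-k-4}$. Call level $k$ *covered* if every such cube meeting $E_k$ contains a sample. If level $k<l$ is covered, every later network satisfies

$$|F-f_t|\le L2^{-l-2}+2Lh_k\le L2^{-k-2}\quad\text{on }E_k.$$

The set $E_k$ contains a minimizer of $F$. Hence any minimizer of $f_t$ that lies in $E_k$ has gap at most $L2^{-k-1}$ and lies in $E_{k+1}$. Since $E_0=K$, covering levels $0,\dots,k-1$ confines all later minimizers to $E_k$.

Split the run into stages $k=0,\dots,l-1$. Stage $k$ has $(Q_k/\pi_{k+4})\ln(lQ_k/\delta)$ samples, rounded up to a multiple of $m$. Suppose that the earlier levels are covered when it starts.

Let $j\ge0$ be the largest integer with $2^{-j}\ge\min\{1,\omega_k+h_k\}$. Then $j\le k+4$ and $2^{-j}\le2(\omega_k+h_k)$. Each base design lies in $E_k$, so every cube meeting $E_k$ lies within distance $2^{-j}$ of it. Given the past, each sample hits a specified such cube with probability at least

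$$\pi_j\left(\frac{h_k}{2\cdot2^{-j}}\right)^N\ge\frac{\pi_{k+4}}{Q_k}.$$

There are at most $(2+\omega_k/h_k)^N\le Q_k$ such cubes. The stage therefore fails to cover level $k$ with probability at most $\delta/l$. With probability at least $1-\delta$ all stages succeed, and every subsequent minimizer lies in $E_l$. ∎
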